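\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,compress]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Each Stage in Certifying Treatment Effects\\ from Gaussian Multi-Arm Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-stage trial often ends with a certificate: a lower confidence bound for the treatment it selected. We determine how unreliable this bound can become when it pools all stages. Consider $n$ Gaussian arms with known variance, $r$ stages and budget $T$. Suppose the reported arm has at least $M$ samples, and the bound lies $z\ge2$ standard errors below its sample mean. For $z^2\le M\le T/4$, the largest failure probability over all designs is, up to constants depending only on $r$,
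\[
\min\Big\{1,\;k\,\tail(z)\,(mz^2)^{1-2^{1-r}}\Big\},\qquad k=\min\Big\{n,\frac TM\Big\},\quad m=\min\Big\{\frac nk,\frac{z^2}{\log z}\Big\},
\]
where $\tail$ is the normal tail. We derive pooled certificates valid for every $r$-stage design with any number of arms. Among monotone rules, their squared critical values are optimal up to an additive constant, except possibly at very small or very large sample sizes. For fully sequential designs we give an explicit level-$\delta$ certificate whose worst-case failure probability is asymptotically at least $1-e^{-\delta}$.
\end{abstract}

\section{Introduction}

A trial that compares many treatments is often run to show that one of them works well enough to adopt. Cortes-Gomez, Raman, Singh and Wilder \cite{source} formalize this goal as producing a large \emph{certificate}, a high-probability lower bound on the mean of a selected arm. Their designs screen arms in one stage and compute the certificate from a second stage alone. The first-stage data are left out because the ordinary confidence bound is no longer valid once those data have influenced the allocation. In their experiments, this omission lets a single-stage trial win when the first stage is large.

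How many stages a trial should have therefore depends on two things. One is what a stage gains through better allocation. The other is what it costs in inference, if all the data are to be used. The second cost has a classical formula for one arm and two stages \cite{ph}. To our knowledge, its order has not been determined for general numbers of arms and stages.

This paper determines that order for Gaussian outcomes with known variance. We allow every design, including unplanned decisions at interim analyses. There are three results.

First, we find the worst-case failure probability of the pooled certificate up to constants depending only on the number of stages $r$, in the parameter range given in the abstract (Theorem~\ref{thm:law}). Adaptivity multiplies the single-stage error by $(mz^2)^{1-2^{1-r}}$. Each new stage halves the distance of this exponent from $1$. The quantity $m$ counts the candidates per fully sampled arm, and it stops growing at $z^2/\log z$.

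Second, we find the critical value that restores level $\delta\le1/20$ for any number of arms (Theorem~\ref{thm:cert}). For an arm with $N$ samples, and $L=\log(T/(N\delta))$, it is
\[
z^2=2L+(3-2^{3-r})\log L-(2-2^{2-r})\log\log L+O_r(1).
\]
No valid nonincreasing rule improves on it by more than $O_r(1)$ at any $N$ with $4L\le N\le T/4$.

Third, we treat unlimited stages, where the constant can be identified as well (Theorem~\ref{thm:seq}).

\subsection{Related work}

The closest work concerns maximal type I error inflation. Proschan and Hunsberger \cite{ph} showed that one unrestricted sample size reassessment raises the error of a single $z$-test from $\tail(z)$ to $\tail(z)+e^{-z^2/2}/4$. This has order $z\tail(z)$, matching the case $n=1$, $r=2$ of our formula. Graf, Bauer, Glimm and Koenig \cite{graf} computed worst-case errors for two-stage trials with several treatments and a control. Our formula holds for every $r$ and is uniform in the number of arms.

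Other methods change the analysis. Combination tests \cite{bk} merge the stages by a rule fixed in advance. Chen and Andrews \cite{ca} study when conditional inference can use more than the last batch. Confidence sequences \cite{rs,howard} permit continuous monitoring, and are extended to selected arms by a Bonferroni correction, as in \cite{imbens}. They do not exploit a limit on the number of stages. Shin, Ramdas and Rinaldo \cite{srr} bound the bias and risk of adaptively selected means. McCloskey and Michaillat \cite{mm} calibrate critical values against a researcher who repeats experiments with limited resources.

Several ingredients are classical. Mixing likelihood ratios over a drift is the method of \cite{rs}. Iterated square roots appear in Bartroff's analysis of multistage boundary crossing with known drift \cite{bartroff}. A penalty $2\log(T/N)$ appears in the scan statistics of D\"umbgen and Spokoiny \cite{ds}. Theorem~\ref{thm:seq} uses self-similar functions of Brownian motion in the manner of Davis \cite{davis}, and the critical square-root boundary studied by Shepp \cite{shepp}.

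\section{Introducing Pooled Certificates}

\subsection{Problem Formulation}

Arm $i\in[n]$ yields independent $\mathcal N(\mu_i,1)$ outcomes. A known common variance can be scaled to $1$.

\begin{definition}
\textbf{$r$-stage design} - In each of $r$ stages, the design chooses how many new samples, possibly none, to take from each arm. The choice may depend on all earlier stages and on independent randomization. At most $T$ samples are taken in total. At the end, the design reports a sampled arm $I$.
\end{definition}

The top-$k$ designs of \cite{source}, with any data-driven number of retained arms, are two-stage designs. A design with no limit on its stages is \emph{fully sequential}. Let $N_i$ be the final sample size of arm $i$, let $\bar X_i$ be its mean over all stages, and put $Z_i=\sqrt{N_i}(\bar X_i-\mu_i)$. Set $Z_i=0$ if $N_i=0$.

\subsection{Certificate estimation}

\begin{definition}
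\textbf{Pooled certificate} - Critical values $z(1),\dots,z(T)$ define the bound $l=\bar X_I-z(N_I)/\sqrt{N_I}$. It is valid at level $\delta$ for a class of designs if $P(l>\mu_I)\le\delta$ for every design in the class, every $n$ and every $\mu$.
\end{definition}

The certificate fails exactly when $Z_I>z(N_I)$. We first study a constant critical value $z$ together with a minimum sample size $M$. The worst-case failure probability is
\[
\alpha_r(z;n,M,T)=\sup P(N_I\ge M,\ Z_I>z),
\]
where the supremum is over all $\mu\in\mathbb R^n$ and all $r$-stage designs.

Throughout the paper,
\[
a=2^{1-r},\qquad h(z)=\tail(z)\Big(\frac{z^4}{\log z}\Big)^{1-a}.
\]
Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $r$ and may change between lines. We write $z_*$ for a sufficiently large constant depending only on $r$. We often use $\tail(z)\asymp e^{-z^2/2}/z$ for $z\ge2$. All proofs are in Appendix~\ref{sec:proofs}.

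\section{Finding Optimal Certificates for Multi-Stage Trials}

\subsection{The Worst Design with $r$ Stages}

A design has two limited resources, arms and samples. The first lemma charges the error of each arm to either one.

\begin{lemma}\label{lem:upper}
Let $r\ge2$ and $M>0$. For every $r$-stage design and every arm $i$:

(a) For $z\ge z_*$,
\[
P(N_i\ge M,\ Z_i>z)\le C\,\tail(z)\,z^{2-2a}\Big(\E\big[\min\{1,N_i/M\}^a\big]+z^{-2a}\Big).
\]
(b) For $M_j=2^jM$ and any finite or infinite sequence $y_0\ge y_1\ge\dots\ge z_*$,
\[
\sum_jP(M_j\le N_i\le2M_j,\ Z_i>y_j)\le C\,\E[N_i]\,\sup_j\frac{h(y_j)}{M_j}.
\]
\end{lemma}

The idea is that a false certificate looks like a true effect of unknown size. After a change of measure, a design makes errors frequently only if it can stop just past the significance boundary. One stage is needed to estimate the apparent effect. Each later stage can only reduce the remaining distance, in log-likelihood units, to about its square root.

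The bounds are attained by a familiar procedure. It keeps the best arm, and then repeatedly moves to the sample size at which the current estimate would just be significant.

\begin{algorithm}[h]
\caption{Select, then reassess the sample size}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $q$ arms, $r$ stages, $M$, $z$.
\State Sample each arm $\lceil M/q\rceil$ times. Let $I$ have the largest sample mean.
\For{stages $2,\dots,r$}
\State If $\bar X_I\le0$, stop. Otherwise set $N'=\lceil z^2/\bar X_I^2\rceil$.
\State If $N_I<N'\le2M$, sample arm $I$ until $N_I=N'$. Otherwise stop.
\EndFor
\State \textbf{Output:} $I$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lower}
Let $r\ge2$ and $z\ge z_*$. Let $M\ge z^2$ and $1\le q\le z^2/(40\log z)$ be integers. Algorithm~\ref{alg} takes at most $4M$ samples. If all means are zero, then
\[
P(N_I\ge M,\ Z_I>z)\ge c\,\tail(z)\,(qz^2)^{1-a}.
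\]
\end{lemma}

The two lemmas give the main result.

\begin{theorem}\label{thm:law}
Let $r,n\ge1$ and $1\le M\le T$ be integers, and let $z\ge2$. Put
\[
k=\min\Big\{n,\frac TM\Big\},\qquad m=\min\Big\{\frac nk,\frac{z^2}{\log z}\Big\},\qquad \Gamma=k\,\tail(z)\,(mz^2)^{1-2^{1-r}}.
\]
Then $\alpha_r(z;n,M,T)\le C_r\Gamma$. If also $z^2\le M\le T/4$, then
\[
\alpha_r(z;n,M,T)\ge\tfrac12\min\{1,c_r\Gamma\}.
\]
\end{theorem}

At most $k$ arms can receive $M$ samples, so $k\tail(z)$ is the order of the single-stage error when that error is small. The table shows the remaining factor.

\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $r=1$ & $r=2$ & $r=3$ & $r=4$\\
\midrule
Few arms ($m=1$) & $1$ & $z$ & $z^{3/2}$ & $z^{7/4}$\\
General $m$ & $1$ & $m^{1/2}z$ & $m^{3/4}z^{3/2}$ & $m^{7/8}z^{7/4}$\\
Unlimited arms & $1$ & $z^2/(\log z)^{1/2}$ & $z^3/(\log z)^{3/4}$ & $z^{7/2}/(\log z)^{7/8}$\\
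\bottomrule
\end{tabular}
\end{center}

For two stages and $n\ge T/M$, the quantity $\Gamma$ grows like $\sqrt n$. It becomes independent of $n$ once $n$ exceeds $(T/M)z^2/\log z$.

\subsection{Critical Values for Any Number of Arms}

We now let the critical value depend on the realized sample size. One might expect to divide $\delta$ among the possible sample sizes, so that a better bound at one size forces a worse bound at another. Up to constants, this is unnecessary. Producing errors at different scales uses different parts of the budget, which is the content of Lemma~\ref{lem:upper}(b).

\begin{theorem}\label{thm:cert}
Let $r\ge1$ and $0<\delta\le1/20$. Put $L_N=\log(T/(N\delta))$ and
\[
\zeta_r(L)=2L+(3-2^{3-r})\log L-(2-2^{2-r})\log\log L.
\]
There is a constant $K_r$, depending only on $r$, with the following properties.

(a) The critical values $z(N)=\sqrt{\zeta_r(L_N)+K_r}$ are valid at level $\delta$ for $r$-stage designs.

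(b) Every nonincreasing sequence of critical values that is valid at level $\delta$ for $r$-stage designs satisfies $z(N)^2\ge\zeta_r(L_N)-K_r$ whenever $4L_N\le N\le T/4$.
\end{theorem}

For one stage, $\zeta_1(L)=2L-\log L$ corresponds to the Bonferroni correction with weights $N_i/T$. For two stages, $\zeta_2(L)=2L+\log L-\log\log L$. A two-stage trial can therefore use all its data, under any screening rule, with the same leading term as a trial whose allocation was fixed in advance.

\subsection{Unlimited Stages}

Define $F(z)=0$ for $z\le1$, and
\[
F(z)=(z-1)^2+e^{-1/2}\int_1^z(z-y)^2e^{y^2/2}\,dy\qquad(z>1).
\]
This function is strictly increasing on $[1,\infty)$. By l'H\^opital's rule, $F(z)\sim2e^{-1/2}z^{-3}e^{z^2/2}$ and $F'(z)/F(z)\sim z$ as $z\to\infty$.

\begin{theorem}\label{thm:seq}
Let $0<\delta<1$, and define $z(N)>1$ by $F(z(N))=T/(N\delta)$.

(a) These critical values are valid at level $\delta$ for fully sequential designs.

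(b) Their worst-case failure probability, over all $n$, $\mu$ and fully sequential designs, has limit inferior at least $1-e^{-\delta}$ as $T\to\infty$.
\end{theorem}

Here $z(N)^2=2L_N+3\log L_N+O(1)$ for large $L_N$. The coefficient $3-2^{3-r}$ in Theorem~\ref{thm:cert} thus converges to the fully sequential one. Since $1-e^{-\delta}\ge\delta-\delta^2/2$, part (b) shows that the normalization of $F$ is sharp as $\delta\to0$.

\section{Conclusion and Limitations}

For Gaussian trials with $r$ stages, pooling all data inflates the worst-case error of a certificate by a factor of order $(mz^2)^{1-2^{1-r}}$, in the range of Theorem~\ref{thm:law} and until the error is of constant order. Correcting for this changes only lower-order terms of the critical value.

The results assume known variance and concern one arm's mean, without a shared control. The constants in Theorems~\ref{thm:law} and~\ref{thm:cert} are not computed, so Theorem~\ref{thm:seq} is the only certificate here that is ready for numerical use. Our optimality statements concern pooled certificates that are valid for a whole class of designs. A certificate tailored to one prespecified design, or one that uses the stagewise data separately, can be larger.

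\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Reduction to one Brownian motion}

Represent the centered partial sums of the arms by independent standard Brownian motions at integer times. Fix one arm, with Brownian motion $B$. Let $\cF_t$ be generated by $(B_v)_{v\le t}$, the entire paths of the other arms, and the design's randomization.

The arm's final sample size $\tau$ is a bounded stopping time for this filtration. In an $r$-stage design, its cumulative sample sizes $0=t_0\le t_1\le\dots\le t_r=\tau$ are stopping times, and $t_s$ is $\cF_{t_{s-1}}$-measurable. We call them \emph{looks}. Write
\[
Y_t=B_t/\sqrt t,\qquad Y_0=0,\qquad W_t=e^{Y_t^2/4}.
\]
The arm's final standardized error is $Y_\tau$. We need three facts.

First, suppose $\sigma$ is a bounded stopping time and $\sigma'\ge\sigma$ is $\cF_\sigma$-measurable. Then
\begin{equation}\label{eq:W}
\E[W_{\sigma'}\mid\cF_\sigma]\le\sqrt2\,W_\sigma.
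\end{equation}
Indeed, if $\sigma'>0$ and $\rho=\sigma/\sigma'$, then $Y_{\sigma'}$ is conditionally $\mathcal N(\sqrt\rho\,Y_\sigma,1-\rho)$. The left side equals $\sqrt{2/(1+\rho)}\,\exp\{\rho Y_\sigma^2/(2+2\rho)\}$.

Second, let $V(x,t)\ge0$ have locally Lipschitz first derivatives on $t>0$, with $V(0,0)=0$ and $\E V(B_\epsilon,\epsilon)\to0$ as $\epsilon\downarrow0$. Suppose $V_t+\frac12V_{xx}\le\beta-w(x,t)$ almost everywhere, where $\beta\ge0$ and $w\ge0$. Then
\begin{equation}\label{eq:ito}
\E\Big[V(B_\tau,\tau)+\int_0^\tau w(B_t,t)\,dt\Big]\le\beta\,\E\tau.
\end{equation}
To see this, apply It\^o's formula on $[\epsilon,\tau\vee\epsilon]$, localize, use Fatou's lemma, and let $\epsilon\downarrow0$.

Third, $V=te^{x^2/(4t)}$ satisfies $V_t+\frac12V_{xx}=(\frac54-\frac{y^2}8)e^{y^2/4}\le C-e^{y^2/4}$, where $y=x/\sqrt t$. Also $\E V(B_\epsilon,\epsilon)=\sqrt2\,\epsilon$. Hence \eqref{eq:ito} gives
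\begin{equation}\label{eq:occ}
\E\int_0^\tau W_t\,dt\le C\,\E\tau.
\end{equation}

\subsection{One scale}

\begin{lemma}\label{lem:scale}
Let $r\ge2$, $z\ge z_*$, $M>0$ and $u=aM\log z/(8z^2)$. On $\{\tau\ge u\}$, let $t'$ be the first look that is at least $u$. Put $A=\{\tau\ge u,\ t'\le2M\}$. Then
\[
P(M\le\tau\le2M,\ Y_\tau>z)\le C\,\tail(z)\,z^{2-2a}\,\E\Big[\one_A\Big(\frac{t'}M\Big)^a\big(1+z^{-2a}W_u\big)\Big].
\]
\end{lemma}

\begin{proof}
The proof does not use integrality of the looks, so Brownian scaling lets us take $M=1$. For large $z_*$ we have $z^{-2}\le u\le1/8$. Define the distance from the target at look $s$ by
\[
D_s=z\,\big|B_{t_s}-z\sqrt{t_s\vee1}\big|+z^2(1-t_s)_+.
\]
Put $\psi_0(d)=e^{-d/2}$, and $\psi_j(d)=(1+d)^{-2^{-j}}$ for $1\le j\le r$. If $G$ is normal with any mean and standard deviation $\omega$, then
\begin{equation}\label{eq:anti}
\E\psi_j(|G|)\le C(1+\omega)^{-2^{-j}}\qquad(0\le j\le r).
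\end{equation}
This is trivial for $\omega\le1$. Otherwise it follows by splitting at $|G|=\omega$ and bounding the density by $1/\omega$.

Let $P_\lambda$ give $B$ drift $\lambda$, with the rule for choosing looks unchanged. Put $J=[z/2,2z]$.

\emph{Step 1: known drift.} We claim that for $\lambda\in J$ and $0\le j,s<r$,
\begin{equation}\label{eq:step}
\E_\lambda[\psi_j(D_{s+1})\mid\cF_{t_s}]\le C\psi_{j+1}(D_s).
\end{equation}
Let $\Delta=t_{s+1}-t_s$. If $z^2\Delta\ge D_s/16$, apply \eqref{eq:anti} with $\omega=z\sqrt\Delta\ge\sqrt{D_s}/4$. Otherwise write the increment of $B$ as $\lambda\Delta+\sqrt\Delta\,\xi$, with $\xi$ standard normal. Since $\sqrt{t\vee1}$ is $\frac12$-Lipschitz,
\[
|D_{s+1}-D_s|\le4z^2\Delta+z\sqrt\Delta\,|\xi|\le\tfrac14D_s+\tfrac14\sqrt{D_s}\,|\xi|.
\]
The left side of \eqref{eq:step} is then at most $\psi_j(D_s/2)+2e^{-D_s/2}$, which proves the claim. Iterating it gives
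\begin{equation}\label{eq:iter}
\E_\lambda[\psi_0(D_r)\mid\cF_{t_s}]\le C\psi_{r-s}(D_s).
\end{equation}

\emph{Step 2: unknown drift.} Fix the history up to a time $v\le1/8$. Suppose this history determines look $s$, at a time $t_s=t'\in[v,2]$. Put $\theta=t'+z^{-2}$. We claim that
\begin{equation}\label{eq:unknown}
\frac1{|J|}\int_J\E_\lambda[\psi_0(D_r)\mid\cF_v]\,d\lambda\le C\,(\theta/z^2)^{2^{s-r}}.
\end{equation}
The uniform density on $J$ is at most $C$ times the $\mathcal N(0,z^2)$ density. After applying \eqref{eq:iter}, we may therefore take the drift after time $v$ to be $\mathcal N(0,z^2)$, at the cost of a constant. There are three cases.

If $t'\ge1/4$, apply \eqref{eq:iter} at look $s$. Under the normal drift, $zB_{t'}$ is normal with standard deviation at least $z^2(t'-v)\ge z^2/8$. Now \eqref{eq:anti} gives \eqref{eq:unknown}.

If $t'<1/4$ and $s=r$, then $D_r\ge3z^2/4$. Thus $\psi_0(D_r)\le Cz^{-4}\le C\theta/z^2$.

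If $t'<1/4$ and $s<r$, apply \eqref{eq:iter} at look $s+1$. Given $\cF_{t'}$, the normal drift has a normal posterior with variance at least $1/\theta$. When $t_{s+1}\ge1/2$, the variable $zB_{t_{s+1}}$ is conditionally normal with standard deviation at least $z/(4\sqrt\theta)$. When $t_{s+1}<1/2$, we have $D_{s+1}\ge z^2/2\ge z/(2\sqrt\theta)$. In both cases the conditional mean of $\psi_{r-s-1}(D_{s+1})$ is at most $C(z/\sqrt\theta)^{-2^{s+1-r}}$. This is the right side of \eqref{eq:unknown}.

\emph{Step 3: change of measure.} Let $S=\{1\le\tau\le2,\ Y_\tau>z\}\subset A$ and $Q=|J|^{-1}\int_JP_\lambda\,d\lambda$. On $S$, put $\lambda_0=z/\sqrt\tau$. For $\lambda\in[\lambda_0,\lambda_0+1]\subset J$,
\[
\lambda B_\tau-\frac{\lambda^2\tau}2=\lambda(B_\tau-z\sqrt\tau)+\frac{z^2}2-\frac{\tau(\lambda-\lambda_0)^2}2\ge\frac{D_r}2+\frac{z^2}2-1.
\]
Hence the density of $Q$ with respect to $P$ on $\cF_\tau$ is at least $cz^{-1}e^{z^2/2}/\psi_0(D_r)$ on $S$. Therefore
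\begin{equation}\label{eq:com}
P(S)\le Cz^2\,\tail(z)\,\E_Q[\one_A\psi_0(D_r)].
\end{equation}
On $A$ we have $\theta\le2t'$ and $\theta/z^2\le1$.

The event $A\cap\{t_1\ge u\}$ belongs to $\cF_0$. By \eqref{eq:unknown} with $v=0$ and $s=1$, it contributes at most $Cz^{-2a}\,\E[\one_A(t')^a]$ to the expectation in \eqref{eq:com}.

On $A\cap\{t_1<u\}$, the look $t'$ has index $s\ge2$, so $2^{s-r}\ge2a$. This event, $s$ and $t'$ are all determined by $\cF_u$. For every $\lambda\in J$, the likelihood ratio at time $u$ satisfies
\[
e^{\lambda B_u-\lambda^2u/2}\le e^{2z\sqrt u\,|Y_u|}\le e^{16z^2u}+W_u=z^{2a}+W_u.
\]
The second inequality follows by comparing $|Y_u|$ with $8z\sqrt u$. Apply \eqref{eq:unknown} with $v=u$, and use $(\theta/z^2)^{2a}\le Cz^{-4a}(t')^a$. The contribution of this event is at most
\[
Cz^{-4a}\,\E\big[\one_A(t')^a(z^{2a}+W_u)\big].
\]
Substituting both contributions into \eqref{eq:com} proves the lemma.
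\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

(a) Apply Lemma~\ref{lem:scale} at each $M_j=2^jM$, and call the corresponding times $u_j$. Split according to the index of $t'$. The probability in (a) is at most $C\tail(z)z^{2-2a}$ times
\[
\sum_{s=1}^r\E\sum_{j\ge0}\one\{t_{s-1}<u_j\le t_s\le2M_j\}\Big(\frac{t_s}{M_j}\Big)^a\big(1+z^{-2a}W_{u_j}\big).
\]
Conditioning on $\cF_{t_{s-1}}$ and using \eqref{eq:W} replaces $W_{u_j}$ by $\sqrt2\,W_{t_{s-1}}$. The remaining geometric series satisfies
\[
\sum_{j:\,t_s\le2M_j}(t_s/M_j)^a\le C\min\{1,\tau/M\}^a.
\]
Iterating \eqref{eq:W} gives $\E W_{t_{s-1}}\le2^{r/2}$. These bounds prove (a).

(b) Put $u_j=aM_j\log y_j/(8y_j^2)$. Since $y_j$ is nonincreasing, $u_{j+1}\ge2u_j$. In Lemma~\ref{lem:scale}, use $t'\le\tau$ for the first term. For the second, use $t'\le2M_j$ and $y_j^{-2}\le u_j/M_j$. Since
\[
\tail(y_j)\,y_j^{2-2a}(u_j/M_j)^a\asymp h(y_j)\,u_j/M_j,
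\]
the $j$th probability is at most
\[
C\,\frac{h(y_j)}{M_j}\;u_j\,\E\Big[\one\{\tau\ge u_j\}\big((\tau/u_j)^a+W_{u_j}\big)\Big].
\]
As $a\le1/2$, we have $\sum_{j:\,u_j\le\tau}u_j(\tau/u_j)^a\le C\tau$. For $t\in[u_j/2,u_j]$, inequality \eqref{eq:W} gives
\[
\E[\one\{\tau\ge u_j\}W_{u_j}]\le\sqrt2\,\E[\one\{\tau\ge t\}W_t].
\]
These intervals have disjoint interiors. Integrating over them and using \eqref{eq:occ}, we get
\[
\sum_ju_j\,\E[\one\{\tau\ge u_j\}W_{u_j}]\le2\sqrt2\,\E\int_0^\tau W_t\,dt\le C\,\E\tau.
\]
This proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

The first stage takes at most $M+q\le2M$ samples, and the later stages take at most $2M$.

Rescale time by $M$ and partial sums by $\sqrt M$. Looks are then multiples of $1/M\le z^{-2}$, and $1/q\le t_1\le\min\{1,2/q\}$. Give arm $1$ a drift $\lambda\in J'=[0.8z,0.9z]$, and leave the other arms without drift. For now, run the later stages on arm $1$ whether or not it wins the first. Put
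\[
\hat\lambda_s=B_{t_s}/t_s,\qquad d_s=z\sqrt{t_s}-B_{t_s},\qquad\Delta_s=t_{s+1}-t_s.
\]
We claim that, uniformly in $\lambda\in J'$,
\begin{equation}\label{eq:land}
P_\lambda(1\le t_r\le2,\ -1/z\le d_r<0)\ge c\,(qz^2)^{-a}.
\end{equation}
Below, $o(1)$ refers to $z\to\infty$, uniformly in $q$, $M$ and $\lambda$. Note that $\sqrt q=o(z)$.

Before rounding, $t_{s+1}$ solves $\hat\lambda_st=z\sqrt t$. Thus, whenever the algorithm continues and $\hat\lambda_s\le z$,
\begin{equation}\label{eq:rec}
d_{s+1}=(\hat\lambda_s-\lambda)\Delta_s-\sqrt{\Delta_s}\,\xi_s+\epsilon_s,\qquad|\epsilon_s|\le\hat\lambda_s/M\le1/z.
\end{equation}
Here $\xi_s$ is a fresh standard normal variable, and the rounding error $\epsilon_s$ is known at look $s$.

The error $\hat\lambda_1-\lambda$ is centered normal with variance in $[q/2,q]$. If its absolute value is at most $2\sqrt q$, then for large $z$ we have $\hat\lambda_1\le z$, $t_2\in[1.2,1.6]$ and $\Delta_1\in[0.2,1.6]$.

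Suppose $r=2$. With probability at least $c/\sqrt q$, we have $|\hat\lambda_1-\lambda|\le1$. By \eqref{eq:rec}, the conditional density of $d_2$ on $[-1/z,0)$ is then at least $c$. This proves \eqref{eq:land}.

Suppose $r\ge3$. With probability at least $c$, we have $\hat\lambda_1-\lambda\in[\sqrt q,2\sqrt q]$ and $\xi_1\in[-1,0]$. On that event the following hold for $s=2$:
\begin{equation}\label{eq:ind}
zd_s\asymp(qz^2)^{2^{1-s}},\qquad|B_{t_s}-\lambda t_s|\le C,\qquad1.2\le t_s\le1.6+o(1).
\end{equation}
Assume \eqref{eq:ind} for some $2\le s<r$. Then $c/z\le d_s=o(z)$ and $0<\hat\lambda_s\le z$. The next look is $t_s\big(1-d_s/(z\sqrt{t_s})\big)^{-2}$ rounded up. Hence $\Delta_s\asymp d_s/z=o(1)$, the algorithm continues, and
\[
z\sqrt{\Delta_s}\asymp(qz^2)^{2^{-s}}\ge1.
\]
By \eqref{eq:rec}, $d_{s+1}$ is conditionally normal with variance $\Delta_s$ and mean $O(\Delta_s+1/z)=O(\sqrt{\Delta_s})$.

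If $s<r-1$, then $d_{s+1}\in[\sqrt{\Delta_s},2\sqrt{\Delta_s}]$ with conditional probability at least $c$. This forces $|\xi_s|\le C$ and gives \eqref{eq:ind} for $s+1$. If $s=r-1$, then $d_r\in[-1/z,0)$ with conditional probability at least $c/(z\sqrt{\Delta_s})\asymp(qz^2)^{-a}$. This proves \eqref{eq:land}.

Arm $1$ loses the first stage with probability at most $qe^{-\lambda^2t_1/4}\le z^2e^{-0.16z^2/q}\le z^{-4}$. The right side of \eqref{eq:land} is at least $cz^{-2}$. So the event $E$ that arm $1$ wins and the event in \eqref{eq:land} occurs satisfies $P_\lambda(E)\ge c(qz^2)^{-a}$.

On $E$ we have $\tau\ge1$ and $z<Y_\tau\le z+1/z$. Consequently
\[
\frac1{|J'|}\int_{J'}e^{\lambda B_\tau-\lambda^2\tau/2}\,d\lambda\le\frac Cz\,e^{Y_\tau^2/2}\le\frac Cz\,e^{z^2/2}.
\]
With all means zero, it follows that $P(E)\ge cz^2\,\tail(z)(qz^2)^{-a}$. The corresponding events for the $q$ arms are disjoint and equally likely. Summing them proves the lemma. \qed

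\subsection{Proof of Theorem~\ref{thm:law}}

We use $1-(1-p)^g\ge\frac12\min\{1,gp\}$ for $p\in[0,1]$ and integers $g\ge1$.

Suppose first that $r=1$ or $z\le z_*$. For the lower bound, take zero means, give $M$ samples to each of $\lfloor k\rfloor$ arms, and report the best. For $r=1$, the upper bound is a union bound over the at most $k$ arms with $N_i\ge M$, conditional on the randomization. For $z\le z_*$, it holds because $\Gamma\ge\tail(z_*)$.

Now let $r\ge2$ and $z\ge z_*$.

\emph{Upper bound.} Suppose $m=n/k$. Since $\sum_i\min\{1,N_i/M\}\le k$, concavity gives
\[
\sum_i\min\{1,N_i/M\}^a\le n^{1-a}k^a=km^{1-a}.
\]
Also $nz^{-2a}\le nm^{-a}=km^{1-a}$. Summing Lemma~\ref{lem:upper}(a) over the arms gives $\alpha_r\le C\Gamma$.

Otherwise $m=z^2/\log z<n/k$, which forces $k=T/M$. Apply Lemma~\ref{lem:upper}(b) with all $y_j=z$, and sum over the arms. This gives $\alpha_r\le CTh(z)/M=C\Gamma$.

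\emph{Lower bound.} Put $q=\lfloor\min\{n/k,\ z^2/(40\log z)\}\rfloor$ and $g=\max\{1,\lfloor k/4\rfloor\}$. Then $q\ge m/80$, $g\ge k/8$, $gq\le n$ and $4Mg\le T$. Take zero means and run Algorithm~\ref{alg} in parallel on $g$ disjoint groups of $q$ arms. Report an arm with $N_i\ge M$ and $\sqrt{N_i}\bar X_i>z$ if there is one. The groups are independent, so Lemma~\ref{lem:lower} gives the bound. \qed

\subsection{Proof of Theorem~\ref{thm:cert}}

For $L\ge\log20$, the function $\zeta_r$ is increasing, $4\le\zeta_r(L)\le4L$, and $\zeta_r(L)\asymp L$. For $y\ge2$,
\[
h(y)\asymp e^{-y^2/2}\,y^{3-4a}(\log y)^{a-1}.
\]
It follows that $h(\sqrt{\zeta_r(L)})\asymp e^{-L}$. It also follows that $h(y')\le Ce^{-(y'^2-y^2)/4}h(y)$ for $y'\ge y\ge2$. Thus, for $K\ge0$,
\begin{equation}\label{eq:invert}
h\big(\sqrt{\zeta_r(L)+K}\big)\le Ce^{-K/4}e^{-L},\qquad h\big(\sqrt{\zeta_r(L)-K}\big)\ge ce^{K/4}e^{-L},
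\end{equation}
where the second inequality assumes $\zeta_r(L)-K\ge4$.

(a) Let $z(N)^2=\zeta_r(L_N)+K$ with $K\ge z_*^2$. For $r=1$ we have $h=\tail$, and a union bound gives failure probability at most $Ce^{-K/4}\delta\sum_i\E N_i/T$.

For $r\ge2$, apply Lemma~\ref{lem:upper}(b) with $M_j=2^j\le T$ and $y_j=z(\min\{2M_j,T\})$. Here $z(N)\ge y_j$ whenever $N\le\min\{2M_j,T\}$. By \eqref{eq:invert}, $h(y_j)/M_j\le Ce^{-K/4}\delta/T$. Summing over the arms gives the same bound as for $r=1$. It is at most $\delta$ when $K$ is large.

(b) Fix $N$ with $4L_N\le N\le T/4$. If $\zeta_r(L_N)-K<4$, then $z(N)^2\ge\zeta_r(L_N)-K-4$ trivially. Otherwise put $y=\sqrt{\zeta_r(L_N)-K}$, so that $4\le y^2\le N$.

Suppose $z(N)\le y$. By monotonicity, the worst-case failure probability is at least $\alpha_r(y;n,N,T)$. For large $n$, the quantity $\Gamma$ in Theorem~\ref{thm:law} equals $(T/N)h(y)$, which is at least $ce^{K/4}\delta$ by \eqref{eq:invert}. So the failure probability is at least $\frac12\min\{1,ce^{K/4}\delta\}$. This exceeds $\delta$ when $K$ is large, a contradiction.

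Both parts now hold with $K_r=K+4$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}}

(a) For $y>1$ we have $F'''(y)=2e^{(y^2-1)/2}$. Thus $R=F-\frac y2F'+\frac12F''$ satisfies $R''=\frac12(F''''-yF''')=0$. At $y=1+$ we have $F=F'=0$ and $F''=F'''=2$, so $R=1$ and $R'=0$. Hence $R=1$ on $(1,\infty)$.

The function $V(x,t)=tF(x/\sqrt t)$ therefore satisfies
\begin{equation}\label{eq:gen}
V_t+\tfrac12V_{xx}=\one\{x>\sqrt t\}\quad\text{almost everywhere}.
\end{equation}
Also $\E V(B_\epsilon,\epsilon)=\epsilon\,\E F(B_1)\to0$, since $F(y)e^{-y^2/2}=O(y^{-3})$. Applying \eqref{eq:ito} to each arm gives $\E\sum_iN_iF(Z_i)\le T$. A failure implies $N_IF(Z_I)>T/\delta$, so Markov's inequality proves (a).

(b) Take all means zero and fix $\eta\in(0,1)$. Constants may now depend on $\delta$ and $\eta$. Put $t_-=\lceil T^{1/3}\rceil$, $t_+=\lfloor T^{2/3}\rfloor$ and $H=(1+\eta)T/\delta$.

Call an arm \emph{alive} at $t\ge t_-$ if $Y_{t_-}\ge2$ and $Y>1$ throughout $[t_-,t]$. Let $\kappa$ be the first time $t\ge t_-$ at which it is not alive, capped at $t_+$.

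\emph{The cost of one arm.} Optional stopping for $B_t^2-t$ gives, for $y>1$,
\begin{equation}\label{eq:quad}
\E\big[(Y_t^2-1)\one\{Y>1\text{ on }[t_-,t]\}\,\big|\,Y_{t_-}=y\big]=(y^2-1)\,t_-/t.
\end{equation}
On $[t_-,t]$, the processes $v\mapsto Y_v$ and $v\mapsto Y_{t_-t/v}$ are centered Gaussian with the same covariance. Reversing time and applying Markov's inequality to \eqref{eq:quad} yields
\begin{equation}\label{eq:rev}
P(\text{alive at }t\mid Y_t=y)\le(y^2-1)\,t_-/(3t)\qquad(y>1).
\end{equation}
By \eqref{eq:quad}, $\E[Y_t^2-1;\text{ alive}]\ge ct_-/t$. By \eqref{eq:rev}, $\E[(Y_t^2-1)^2;\text{ alive}]\le Ct_-/t$. The Cauchy--Schwarz inequality then gives $P(\text{alive at }t)\ge ct_-/t$. Integrating over $t$, we get $\E\kappa\ge ct_-\log T$.

\emph{The error probability of one arm.} Let $\sigma$ be the first $t\in[t_-,\kappa]$ with $V(B_t,t)\ge H$, and set $\sigma=\infty$ if there is none. Put $p=P(\sigma<\infty)$. By \eqref{eq:gen}, $V(B_t,t)-t$ is a martingale between $t_-$ and $\sigma\wedge\kappa$, and it is bounded there whenever that interval is nontrivial. Since $V=0$ when $Y=1$,
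\[
\E[\sigma\wedge\kappa]-t_-\le Hp+\E\big[V(B_{t_+},t_+);\text{ alive at }t_+,\ V(B_{t_+},t_+)<H\big].
\]
By \eqref{eq:rev}, the last term is at most
\[
Ct_-\int_1^{C\sqrt{\log T}}F(y)\,y^2e^{-y^2/2}\,dy=O(t_-\log\log T)=o(\E\kappa).
\]
Also $\E\kappa\le\E[\sigma\wedge\kappa]+t_+p$ and $t_+=o(H)$. Therefore $p\ge(1-o(1))\,\E\kappa/H$.

On $\{\sigma<\infty\}$, define $y>1$ by $F(y)=H/\sigma$. Then $Y_\sigma\ge y$ and $y\asymp\sqrt{\log T}$. By the strong Markov property and $\sigma\ge T^{1/3}$, we have $Y_{\lceil\sigma\rceil}\ge y-T^{-1/7}$ with conditional probability $1-o(1)$, uniformly. Since $F'(y)/F(y)\sim y$, this implies $\lceil\sigma\rceil F(Y_{\lceil\sigma\rceil})>T/\delta$ for large $T$. So an arm gives a false certificate at an integer time at most $\lceil\kappa\rceil$ with probability at least $(1-o(1))\,\E\kappa/H$.

\emph{The design.} Try $g=\lfloor(1-\eta)T/\E\kappa\rfloor$ arms in turn, each until its time $\lceil\kappa\rceil$. The design can track $\kappa$ by filling in Brownian bridges between its observations with independent randomization. It stops and reports the current arm as soon as $N_iF(\sqrt{N_i}\bar X_i)>T/\delta$. It also stops if the budget runs out.

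The sum of the $g$ independent values $\lceil\kappa\rceil$ has mean at most $(1-\eta+o(1))T$. Its variance is at most $g\,t_+\E\lceil\kappa\rceil=o(T^2)$. So the budget suffices with probability $1-o(1)$. Since $g\to\infty$, the failure probability is at least
\[
1-\exp\Big\{-\delta\,\frac{1-\eta}{1+\eta}\Big\}-o(1).
\]
Letting $T\to\infty$ and then $\eta\downarrow0$ proves (b). \qed

\end{document}
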